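# How to Make Sigma-Pi Neural Networks Beat Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine how well three-layer networks with $N$ hyperbolic sigma-pi units approximate functions of $n$ variables with mixed Hölder smoothness $r$. If the sigmoid is piecewise rational and its $m$-th derivative jumps at the origin, then for $r<m+1$ the error in $L_q$, $q<\infty$, has the exact order $N^{-r}(\log N)^{(n-2)r+(n-1)/2}$. In the plane, the uniform error has the exact order $N^{-r}\log N$. These errors are smaller, by the factor $(\log N)^r$, than those of the best linear methods and of best $N$-term wavelet approximation. No three-layer sigma-pi network with a piecewise rational sigmoid does better. For mixed Sobolev classes we obtain the same gain up to an arbitrarily small power of $\log N$. The construction routes the centres of the units through a butterfly graph, so that each unit stores about $\log N$ sparse grid coefficients.*

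**Keywords**—Sigma-pi neural networks, Hyperbolic units, Network complexity, Mixed smoothness, Sparse grids, Free-knot splines, Integer flows, XOR-problem.

## 1. INTRODUCTION

Sigma-pi units multiply their inputs before a sigmoid is applied (Rumelhart & McClelland, 1986). A general unit in $n$ variables has $2^n$ weights. Lenze (1994) showed that hyperbolic units, which have only $n+1$, suffice to reproduce arbitrary data on a regular grid, and that their weights can be written down without training. The price is one unit per grid point. This raises the question of how many units a prescribed accuracy really requires (cf. Lenze, 1996).

The output weights in Lenze's scheme are mixed differences of the data, so the natural targets are functions of mixed smoothness. Here the benchmark is set by sparse grids and hyperbolic crosses (Bungartz & Griebel, 2004). For the mixed Hölder class of order $r$ and $1<q<\infty$, the best $N$-dimensional linear spaces and the best $N$-term wavelet sums have an $L_q$ error of order

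$$N^{-r}(\log N)^{(n-1)r+(n-1)/2}\tag{1}$$

(see Dũng, Temlyakov, & Ullrich, 2018). Networks that imitate sparse grids term by term cannot improve on (1).

In the following, we show that hyperbolic networks with freely placed centres do improve on it. Their error has the order (1) with $(n-1)r$ replaced by $(n-2)r$, and this is optimal.

## 2. NOTATION AND RESULTS

Let $n\ge2$. Norms are taken on $[0,1)^n$, and $\|\cdot\|_\infty$ is the essential supremum. For a vector $\nu$ we put $|\nu|=\sum|\nu_k|$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on fixed parameters such as $n,r,q,\sigma$. A *hyperbolic network* with $N$ units is a function

$$g(\mathbf x)=\sum_{i=1}^N\alpha_i\,\sigma\Big(\beta_i\prod_{k=1}^n(x_k-t_{ik})\Big)\tag{2}$$

with arbitrary real parameters. For a class $F$ of functions we set

$$\mathcal E_N(F)_q=\sup_{f\in F}\ \inf_g\|f-g\|_q ,\qquad N\ge2.$$

For $r>0$ and $s=\lfloor r\rfloor+1$, the mixed Hölder class $H^r$ consists of the continuous functions on $\mathbb R^n$ with

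$$\Big|\Big(\prod_{k\in e}\Delta^s_{h_k,k}\Big)f(\mathbf x)\Big|\le\prod_{k\in e}|h_k|^r\tag{3}$$

for all $\mathbf x,\mathbf h$ and all $e\subset\{1,\dots,n\}$, the empty set included. Here $\Delta^s_{h,k}$ is the $s$-th difference with step $h$ in the $k$-th variable.

**DEFINITION 1.** *A function $\sigma$ has a break of order $m\ge0$ if, on each side of $0$, it agrees near $0$ with a $C^m$ function, and $\sigma^{(m)}(0+)\ne\sigma^{(m)}(0-)$. It is piecewise rational if $\mathbb R$ splits into finitely many intervals and points on each of which $\sigma$ is rational without poles.*

**REMARK.** A function may have breaks of several orders. The step function has one of order $0$, and the integrated hat function of Lenze (1994) has one of order $2$.

We proceed in three steps. First we compress bivariate densities into few point masses. Then we turn the point masses into networks. Finally we prove the lower bounds. Everything rests on the following combinatorial fact.

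Fix $L\ge0$, and say that a dyadic rectangle in $[0,1)^2$ has *shape* $j$ if its size is $2^{-j}\times2^{-(L-j)}$. A dyadic rectangle of size $2^{-j}\times2^{-(L-j-1)}$ splits into two rectangles of shape $j$, and also into two of shape $j+1$. An array $w(Q)$, indexed by the dyadic rectangles of area $2^{-L}$, is *additive* if the two splittings always give the same sum. The masses of any signed measure form an additive array. In an additive array all shapes have the same total.

**LEMMA 1.** *Let $w$ be an additive array of nonnegative integers with total $T$. Then there are $T$ points, repetitions allowed, of which exactly $w(Q)$ lie in $Q$, for every $Q$.*

*Proof.* Let $T>0$ and choose $Q_0$ of shape $0$ with $w(Q_0)>0$. Given $Q_j$, pass to the dyadic rectangle of twice its height. By additivity it has a left or right half $Q_{j+1}$ with $w(Q_{j+1})>0$. The horizontal sides of $Q_0,\dots,Q_L$ are nested decreasingly and the vertical sides increasingly, so these rectangles meet in a square. Put a point at its centre. Subtracting this unit mass lowers $w$ by one exactly at $Q_0,\dots,Q_L$ and preserves additivity. Induction on $T$ finishes the proof. ∎

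Lemma 1 matches masses, whereas we need to match polynomial moments. Fix $m\ge0$. On $[0,1)$, let $P_j$ be the orthogonal projection onto the piecewise polynomials of degree at most $m+1$ on the $2^j$ dyadic cells. Let $E_j$ be the corresponding projection for degree $0$. Put

$$D_j=P_j-P_{j-1},\qquad d_j=E_j-E_{j-1},\qquad P_{-1}=E_{-1}=0 .$$

Tensor products are denoted by $D_\nu$ and $d_\kappa$. These operators act on finite signed measures through their kernels, and we identify a function with the measure of which it is the density.

By orthogonality, $D_\nu d_\kappa=d_\kappa D_\nu=0$ unless $\kappa\ge\nu$ componentwise. For $\kappa\ge\nu$, Markov's inequality for polynomials gives

$$\|d_\kappa g\|_\infty\lesssim2^{|\nu|-|\kappa|}\|g\|_\infty\quad\text{if }g=D_\nu g.\tag{4}$$

Suppose that $|\tau|(Q)\le b|Q|$ for all dyadic $Q$ of size $2^{-\nu_1}\times2^{-\nu_2}$. Then

$$\|D_\nu\tau\|_\infty\lesssim b,\qquad\|D_\nu d_\kappa\tau\|_\infty\lesssim b\,2^{|\nu|-|\kappa|},\qquad D_\nu\tau=\sum_{\kappa\ge\nu}D_\nu d_\kappa\tau .\tag{5}$$

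Indeed, $D_\nu\tau(\mathbf x)=\int k_{\mathbf x}\,d\tau$, where $k_{\mathbf x}$ lies in the range of $D_\nu$, is $O(2^{|\nu|})$, and is supported in at most four such rectangles. The functions $d_\kappa k_{\mathbf x}$ are supported in the same rectangles, and (4) applies to them.

**LEMMA 2.** *Let $g=\sum_{|\nu|=l}g_\nu$ on $[0,1)^2$, where $g_\nu=D_\nu g_\nu$ and $\|g_\nu\|_\infty\le1$. Let $L\ge l$ and $a\ge0$ be integers, and put $b=L-l+1$. Then there is a signed measure $\mu$ with $O(b\,2^{L+a})$ atoms such that $|\mu|(Q)\lesssim b\max(|Q|,2^{-L})$ for all dyadic $Q$, and, whenever $|\nu|=\lambda$,*

$$\|D_\nu(g-\mu)\|_\infty\lesssim b\,(1+|L-\lambda|)\,2^{\lambda-L}+2^{-a}\big(1+(l-\lambda)_+\big)2^{-(l-\lambda)_+}.\tag{6}$$

*Proof.* We have $d_\kappa g=0$ for $|\kappa|<l$. For $|\kappa|=l+t$, (4) gives $\|d_\kappa g\|_\infty\lesssim(t+1)2^{-t}$. Round the values of $d_\kappa g$ towards zero to multiples of $2^{-a}$. The result $h_\kappa$ is still in the range of $d_\kappa$, because this range is spanned by disjointly supported Haar functions.

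Put $h=\sum_{|\kappa|\le L}h_\kappa$. At most $b$ indices $\kappa$ of each length contribute to the mean of $h$ over a given dyadic rectangle of area $2^{-L}$. This mean is therefore a multiple of $2^{-a}$ whose modulus is at most some integer $B\lesssim b$.

Apply Lemma 1 to the masses of the densities $2^{L+a}(h+B)$ and $2^{L+a}B$. Let $\mu$ be $2^{-L-a}$ times the difference of the two counting measures. The bounds on the number of atoms and on $|\mu|$ follow, and $d_\kappa\mu=h_\kappa$ for $|\kappa|\le L$.

If $\lambda>L$, then $D_\nu g=0$, and (6) follows from the first estimate in (5). If $\lambda\le L$, we use the expansion in (5). There are $t+1$ indices $\kappa\ge\nu$ with $|\kappa|=\lambda+t$. Such an index contributes $0$ if $|\kappa|<l$, $O(2^{-a-t})$ if $l\le|\kappa|\le L$, and $O(b\,2^{-t})$ if $|\kappa|>L$. Summation over $t$ gives (6). ∎

Next we treat all levels up to $l$ at once. Fix $0<\delta\le\frac12$ and define

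$$\|\rho\|_{(l)}=\max_{|\nu|\le l}\,2^{\delta(l-|\nu|)}\|D_\nu\rho\|_\infty .$$

**LEMMA 3.** *Let $\varepsilon=2^{-m-2}$. If $\|\rho\|_{(l)}\le1$, there is a signed measure $\mu$ with $O(2^l)$ atoms such that $\|\rho-\mu\|_{(l)}\le\varepsilon$ and $|\mu|(Q)\lesssim\max(|Q|,2^{-l})$ for all dyadic $Q$.*

*Proof.* For $0\le i\le l$, apply Lemma 2 to $2^{\delta i}\sum_{|\nu|=l-i}D_\nu\rho$ with $L=l+a-\lfloor\delta i/2\rfloor$, so that $b\le a+i+1$. Call the result $\mu_i$, and put $\mu=\sum_i2^{-\delta i}\mu_i$. For fixed $a$, the bounds on the number of atoms and on $|\mu|$ follow from the convergence of $\sum_i(a+i+1)2^{-\delta i/2}$.

For $|\nu|=l-j$, estimate (6) gives, with constants independent of $a$,

$$\begin{aligned}\|D_\nu(\rho-\mu)\|_\infty&\lesssim2^{-a}\sum_{i}\Big[(a+i+j+1)^2\,2^{-j-\delta i/2}+\big(1+(j-i)_+\big)2^{-\delta i-(j-i)_+}\Big]\\&\lesssim(a+1)^2\,2^{-a}\,2^{-\delta j}.\end{aligned}$$

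It remains to choose $a$ large enough. ∎

Let $K_1\tau(x)=\frac1{m!}\int(x-t)_+^m\,d\tau(t)$ and $K=K_1\otimes K_1$. We need two properties of $K_1$. First, $t\mapsto(x-t)_+^m$ is a polynomial on every dyadic cell of length $2^{-j}$ except the cell $J$ that contains $x$. Hence

$$|K_1(I-P_j)\tau(x)|\lesssim2^{-jm}|\tau|(J).\tag{7}$$

Second, if $g=D_jg$, then

$$\|K_1g\|_\infty\lesssim2^{-j(m+1)}\|g\|_\infty,\qquad\|d_\kappa K_1g\|_\infty\lesssim2^{-j(m+1)-|\kappa-j|}\|g\|_\infty .\tag{8}$$

For $j=0$ this is clear. For $j\ge1$, the first bound follows from (7) and $P_{j-1}g=0$. In the same way, $K_1g$ has Lipschitz constant $O(2^{-jm}\|g\|_\infty)$, which settles the case $\kappa\ge j$. Finally, $g$ is orthogonal to polynomials of degree $m+1$ on each cell of length $2^{1-j}$. So $K_1g$ has mean zero on these cells, and $d_\kappa K_1g=0$ for $\kappa<j$.

**LEMMA 4.** *Let $\rho\in L_2([0,1)^2)$ satisfy $\|D_\nu\rho\|_\infty\le2^{-\delta(l-|\nu|)_+}$ for all $\nu$. Then there is a signed measure $\mu$ with $O(2^l)$ atoms such that*

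$$K(\rho-\mu)=G_0+\dots+G_l+G_*.$$

*Each summand is uniformly $O(2^{-(m+1)l})$, and, with $d_\kappa$ acting on $x_1$,*

$$\|d_\kappa G_j\|_\infty\lesssim2^{-(m+1)l-|\kappa-j|}.\tag{9}$$

*Proof.* Put $\rho_0=\rho$. For $t=0,\dots,l$, apply Lemma 3 at level $l-t$ to $\varepsilon^{-t}\rho_t$, multiply the result by $\varepsilon^t$, and call it $\mu_t$. Put $\rho_{t+1}=\rho_t-\mu_t$. Then $\|\rho_{t+1}\|_{(l-t)}\le\varepsilon^{t+1}$. The next step is possible because $\|\cdot\|_{(k-1)}\le\|\cdot\|_{(k)}$.

The measure $\mu=\sum\mu_t$ has $O(2^l)$ atoms, and

$$|\mu|(Q)\lesssim\sum_t\varepsilon^t2^{t-l}\lesssim2^{-l}\quad\text{if }|Q|=2^{-l}.\tag{10}$$

Let $\tau=\rho-\mu$. For $|\nu|=l-i$, we write $\tau=\rho_{i+1}-\sum_{t>i}\mu_t$ and obtain from (5)

$$\|D_\nu\tau\|_\infty\lesssim\varepsilon^{i+1}+\s\sum_{t>i}\varepsilon^t2^{t-i}\lesssim\varepsilon^i.\tag{11}$$

Define $G_j=(K_1D_j\otimes K_1)\tau$ and $G_*=(K_1(I-P_l)\otimes K_1)\tau$. We have

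$$(D_j\otimes K_1)\tau=\sum_{k\le l-j}(I\otimes K_1)D_{(j,k)}\tau+\sum_{k>l-j}(I\otimes K_1)D_{(j,k)}\rho-\big(D_j\otimes K_1(I-P_{l-j})\big)\mu .$$

Each of the three parts is $O(2^{-(m+1)(l-j)})$:

- the first by (8), (11) and the choice of $\varepsilon$;
- the second by (8) and $\|D_\nu\rho\|_\infty\le1$;
- the third by (7) and (10), which give the bound $2^j\,2^{-(l-j)m}\,2^{-l}$.

Applying (8) in $x_1$ proves the assertions on $G_j$. In $G_*$, the part coming from $\mu$ is $O(2^{-lm}2^{-l})$ by (7) and (10). The part coming from $\rho$ is $O\big(\sum_{\nu_1>l}2^{-(m+1)|\nu|}\big)$ by (8). ∎

The pieces of the error are added up with square-root cancellation.

**LEMMA 5.** *Let $\Lambda\subset\mathbb N_0^k$ be finite, and let $d_\kappa$ act on $k$ of the variables. If the bounded functions $F_\nu$, $\nu\in\Lambda$, satisfy $\|d_\kappa F_\nu\|_\infty\le2^{-|\kappa-\nu|}$ for all $\kappa$, then $\|\sum F_\nu\|_q\lesssim(\#\Lambda)^{1/2}$ for $q<\infty$.*

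*Proof.* We may assume $q\ge2$. The square function inequality (Burkholder, 1973) and Minkowski's inequality give $\|F\|_q^2\lesssim\sum_j\|d_jF\|_q^2$ in one variable. Iteration gives the same in $k$ variables. For $F=\sum F_\nu$, the sequence $\|d_\kappa F\|_q$ is bounded by the convolution of $1_\Lambda$ with the summable sequence $2^{-|\kappa|}$. Young's inequality finishes the proof. ∎

We are now ready for the main result.

**THEOREM 1.** *Let $\sigma$ have a break of order $m$, and let $0<r<m+1$. Then*

$$\mathcal E_N(H^r)_q\lesssim N^{-r}(\log N)^{(n-2)r+(n-1)/2},\qquad1\le q<\infty,\tag{12}$$

$$\mathcal E_N(H^r)_\infty\lesssim N^{-r}(\log N)^{(n-2)r+n-1}.\tag{13}$$

*Proof. Reduction to truncated powers.* As $\beta\downarrow0$,

$$\beta^{-m}\sum_{i=0}^m(-1)^{m-i}\binom mi\sigma\big((i+1)\beta u\big)\longrightarrow\sigma^{(m)}(0\pm)\,u^m\qquad(\pm u>0),$$

uniformly for bounded $u\ne0$. Combining this with the same expression at $-u$, we obtain $\operatorname{sgn}(u)u^m$ as a limit of sums of $2m+2$ units. For $u=\prod(x_k-t_k)$, this function is $\prod\operatorname{sgn}(x_k-t_k)(x_k-t_k)^m$.

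Now $2(x-t)_+^m=\operatorname{sgn}(x-t)(x-t)^m+(x-t)^m$. On $[0,1)$, the last polynomial is a combination of the functions $\operatorname{sgn}(x+i)(x+i)^m$, $1\le i\le m+1$. So every product

$$\prod_{k=1}^n(x_k-t_k)_+^m\tag{14}$$

is an $L_\infty$ limit of networks (2) with a bounded number of units. It suffices to approximate $f$ by linear combinations of such products.

*Wavelet expansion.* For every degree $D\ge0$, Cohen, Daubechies, and Feauveau (1992) provide compactly supported splines $\varphi,\psi$ of degree $D$, with simple knots and $\int\psi=0$. After normalization, the functions

$$\psi_{0,i}(x)=\varphi(x-i),\qquad\psi_{j,i}(x)=\psi(2^{j-1}x-i)\quad(j\ge1)$$

form a Riesz basis of $L_2(\mathbb R)$. The dual basis is generated in the same way by bounded, compactly supported functions $\tilde\varphi,\tilde\psi$, and $\tilde\psi$ annihilates polynomials of degree $D$. For $D=0$ we take the Haar basis. If $|a_i|\le1$, then

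$$\Big\|d_\kappa\sum_ia_i\psi_{j,i}\Big\|_\infty\lesssim2^{-|\kappa-j|}.\tag{15}$$

This is clear for the Haar basis. Otherwise it follows for $\kappa\ge j$ from the Lipschitz bound. For $\kappa<j$, only the wavelets that meet an endpoint of a cell contribute to the mean over that cell.

We use degree $m+2$ in $x_1,x_2$ and degree $m$ in the other variables. On the unit cube,

$$f=\sum_\nu f_\nu,\qquad f_\nu=\sum_{\mathbf i}c_{\nu,\mathbf i}\prod_k\psi_{\nu_k,i_k}(x_k),$$

where only terms whose supports meet the cube are kept. By Whitney's theorem, a continuous function $u$ on an interval $J$ is within $C\sup_{|h|\le|J|}\|\Delta_h^su\|_\infty$ of a polynomial of degree less than $s$ (DeVore & Lorentz, 1993). Since $s\le m+1$, we may apply this successively in each variable with $\nu_k\ge1$. Then (3) gives $|c_{\nu,\mathbf i}|\lesssim2^{-r|\nu|}$.

Let $L\ge1$. By (15) and Lemma 5, applied to each value of $|\nu|$ separately, the tail $\sum_{|\nu|>L}f_\nu$ has norm

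$$O(2^{-rL}L^{(n-1)/2})\ \text{ in }L_q,\qquad O(2^{-rL}L^{n-1})\ \text{ in }L_\infty.\tag{16}$$

*Compression.* Let primes refer to the variables $x_3,\dots,x_n$, and write

$$\sum_{|\nu|\le L}f_\nu=\sum_{|\nu'|\le L}\sum_{\mathbf i'}F_{\nu',\mathbf i'}(x_1,x_2)\prod_{k\ge3}\psi_{\nu_k,i_k}(x_k).\tag{17}$$

All the functions $F=F_{\nu',\mathbf i'}$ are supported inside one fixed square. We use Lemma 4 on that square, which changes only constants. Put $l=L-|\nu'|$ and $\rho=\partial_1^{m+1}\partial_2^{m+1}F$, so that $F=K\rho$.

For degree $m+2$, the functions $\varphi^{(m+1)}$ and $\psi^{(m+1)}$ are Lipschitz, and the latter annihilates polynomials of degree $m+1$. The argument for (15) therefore gives

$$\Big\|D_\kappa\sum_ia_i\psi_{j,i}^{(m+1)}\Big\|_\infty\lesssim2^{j(m+1)-|\kappa-j|}.$$

Take $\delta=\min(\frac12,m+1-r)$. Summing over $\omega\in\mathbb N_0^2$, we get

$$\|D_\kappa\rho\|_\infty\lesssim2^{-r|\nu'|}\sum_{|\omega|\le l}2^{(m+1-r)|\omega|-|\kappa-\omega|}\lesssim2^{-rL}\,2^{(m+1)l}\,2^{-\delta(l-|\kappa|)_+},$$

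where the last step uses $(l-|\kappa|)_+\le l-|\omega|+|\kappa-\omega|$. By Lemma 4 there is a measure $\mu$ with $O(2^l)$ atoms such that $F-K\mu=G_0+\dots+G_l+G_*$. The bounds of that lemma hold with $2^{-rL}$ in place of $2^{-(m+1)l}$.

Replace each $F$ in (17) by its $K\mu$. Every wavelet of degree $m$ is a combination of boundedly many truncated powers. So the number of products (14) used is

$$O\Big(\sum_{|\nu'|\le L}2^{|\nu'|}\,2^{L-|\nu'|}\Big)=O(2^LL^{n-2}).$$

Group the error of this replacement according to $\nu'$ and $j\in\{0,\dots,l,*\}$. There are $O(L^{n-1})$ groups, each uniformly $O(2^{-rL})$. By (9) and (15), Lemma 5 applies in the variables $x_1,x_3,\dots,x_n$ to the groups with $j\ne*$. It applies in $x_3,\dots,x_n$ to those with $j=*$. So this error also satisfies (16). Choosing $2^LL^{n-2}$ proportional to $N$ gives (12) and (13). ∎

The lower bounds hold even for general sigma-pi networks $\sum_{i\le N}\alpha_i\sigma(p_i(\mathbf x))$, where the $p_i$ are arbitrary polynomials of degree at most one in each variable. The size of the weights is not restricted.

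**THEOREM 2.** *Let $\sigma$ be piecewise rational and $r>0$. For general sigma-pi networks, and hence for hyperbolic ones,*

$$\mathcal E_N(H^r)_1\gtrsim N^{-r}(\log N)^{(n-2)r+(n-1)/2}.$$

*If $n=2$, then also $\mathcal E_N(H^r)_\infty\gtrsim N^{-r}\log N$. Thus, for such $\sigma$, (12) is sharp in every dimension and (13) is sharp in the plane.*

*Proof. Test functions.* Let $h$ be the Haar function of $[0,1)$. Choose a smooth $\chi$ supported in $(0,1)$ with $\int\chi=0$ and $\int\chi h=1$. For a dyadic box $R$ of volume $2^{-L}$, let $\chi_R$ and $h_R$ be the tensor products moved to $R$, without renormalization. There are $M\asymp2^LL^{n-1}$ such boxes, and we put $f_\omega=\sum_R\omega_R\chi_R$.

Let $|\omega_R|\le1$. The mixed difference (3) of the part of $f_\omega$ with side lengths $2^{-\nu_k}$ is $O\big(\prod_{k\in e}\min(1,2^{\nu_k}|h_k|)^s\big)$. Multiplying by $2^{-r|\nu|}$ and summing over $\nu$, we see that

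$$c\,2^{-rL}f_\omega\in H^r.\tag{18}$$

A greedy choice gives a set $V$ of $2^{cM}$ sign vectors, any two of which differ in at least $M/4$ places. Let $\omega$ be the difference of two of them. If $R$ and $R'$ have different side lengths, some side of $R'$ is longer than that of $R$, so $\int\chi_Rh_{R'}=0$. Distinct boxes with equal side lengths are disjoint, and $\int\chi_Rh_R=|R|$. Bessel's inequality gives $\|f_\omega\|_2\gtrsim L^{(n-1)/2}$, and Lemma 5 gives $\|f_\omega\|_4\lesssim L^{(n-1)/2}$. By Hölder's inequality,

$$\|f_\omega\|_1\ge\|f_\omega\|_2^3\,\|f_\omega\|_4^{-2}\gtrsim L^{(n-1)/2}.\tag{19}$$

For $n=2$, let $r_j=\sum\operatorname{sgn}(\omega_R)h_R$, summed over the rectangles of shape $j$. Put $\Psi=\prod_{j=0}^L(1+\eta r_j)$ with $0<\eta<\frac12$. Consider a product of several distinct $r_j$, with least index $a$ and greatest index $b$. On each dyadic rectangle of size $2^{-b}\times2^{-(L-a)}$, it is zero or, up to sign, the Haar function. Hence $\Psi\ge0$ has integral $1$.

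If $R$ has shape $j$, the integral of such a product against $\chi_R$ vanishes unless $a\le j\le b$, and is then $O(2^{a-b}|R|)$. The products with given $a<b$ have total weight $\eta^2(1+\eta)^{b-a-1}$ in $\Psi$. Therefore $\int\chi_R\Psi=|R|\big(\eta\operatorname{sgn}\omega_R+O(\eta^2)\big)$. For a small fixed $\eta$ we obtain

$$\|f_\omega\|_\infty\ge\int f_\omega\Psi\gtrsim L.\tag{20}$$

*Counting networks.* Work in the norm of (19) or (20), and let $A$ be the corresponding lower bound, including its constant. Let $L$ be large. Suppose that every $f_v$, $v\in V$, is within $A/10$ of a network $g_v$ with $N$ units.

Let $X$ be a randomly shifted grid of mesh $2^{-3L}$ in the cube, with the normalized counting measure. Since $|\nabla f_v|\lesssim2^LL^{n-1}$, the $f_v$ are $(A-1)$-separated on $X$. By averaging and Markov's inequality, some shift makes $g_v$ lie within $A/5$ of $f_v$ on $X$ for at least half of the $v$.

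Let $B\lesssim L^{n-1}$ be an integer bounding all $|f_v|$. For a network $g$, record the signs of $g(\mathbf x)-y$ for all $\mathbf x\in X$ and all integers $|y|\le B$. Two networks with the same record differ by at most $1$ on $X$ after truncation to $[-B,B]$. Truncation does not increase the distance to any $f_v$. So there are at least $2^{cM-1}$ different records.

On the other hand, $J$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDJ)^W$ sign vectors (Warren, 1968; for zero signs see Goldberg & Jerrum, 1995). Our networks have $W=(2^n+1)N$ parameters. First apply the bound to the linear functions $p_i(\mathbf x)-\xi$ of the parameters, where $\mathbf x\in X$ and $\xi$ is a breakpoint of $\sigma$. Once their signs are fixed, each $g(\mathbf x)-y$ is a rational function of degree $O(N)$. Apply the bound again, to the products of numerator and denominator. This gives at most $2^{CN(L+\log N)}$ records.

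Hence $2^LL^{n-1}\lesssim N(L+\log N)$. This fails if $L$ is the least integer with $2^LL^{n-2}\ge C'N$ and $C'$ is large. For this $L$, some $f_v$ has distance at least $A/10$ from all networks, and (18) gives both assertions. ∎

Theorem 1 also carries over to Sobolev classes. For an integer $r\ge1$, let $W_p^r$ consist of the functions that are $1$-periodic in each variable and satisfy $\|\partial^\alpha f\|_p\le1$ for all $\alpha\in\{0,\dots,r\}^n$. For $1<p<\infty$, the best linear spaces give an $L_p$ error of order $N^{-r}(\log N)^{(n-1)r}$ (Dũng et al., 2018).

**THEOREM 3.** *Let $\sigma$ be piecewise rational with a break of order $m\ge r+1$, and let $1<p<\infty$. Then*

$$N^{-r}(\log N)^{(n-2)r}\lesssim\mathcal E_N(W_p^r)_p\lesssim N^{-r}(\log N)^{(n-2)r+nr/(m-1)}.$$

*Proof.* Lemma 5, applied to the derivatives of $f_v$, shows that $c\,2^{-rL}L^{-(n-1)/2}f_v\in W_p^r$. The lower bound thus follows from the proof of Theorem 2.

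For the upper bound, put $t=m-1$ and first let $f\in W_p^t$. Expand $f$ in wavelets of degree $m$ in all variables. Integrating by parts $t$ times in each variable with $\nu_k\ge1$, and using Hölder's inequality, we get

$$2^{-|\nu|}\sum_{\mathbf i}|c_{\nu,\mathbf i}|^p\lesssim2^{-tp|\nu|}.$$

Dropping the terms with $|\nu|>L$ costs $O(2^{-tL}L^{n-1})$ in $L_p$. Among the other terms, only $O(2^LL^{n-1-p})$ have $|c_{\nu,\mathbf i}|>L\,2^{-t|\nu|}$. These we represent exactly by products (14). The rest sum to a function in $CL\cdot H^t$, by the computation that gave (18), since the wavelets have bounded derivatives of order $t+1$. By Theorem 1, a network with $O(2^LL^{n-2})$ units approximates $f$ within $O(2^{-tL}L^n)$.

Now let $f\in W_p^r$, and let $S_lf$ be its step hyperbolic Fourier sum of level $l$. The Jackson and Bernstein inequalities for hyperbolic crosses state that $\|f-S_lf\|_p\lesssim2^{-rl}$ and $S_lf\in C\,2^{(t-r)l}W_p^t$ (Dũng et al., 2018). Approximating $S_lf$ as above gives the total error $O(2^{-rl}+2^{(t-r)l}2^{-tL}L^n)$. Take $2^l\asymp2^LL^{-n/t}$ and $2^LL^{n-2}\asymp N$. ∎

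**REMARKS.** First, several ingredients are borrowed. Lemma 1 is the path decomposition of an integer flow (Ford & Fulkerson, 1962), here on a butterfly graph. Its closest relative is the observation of Bilyk and Feldheim (2017) that the extremal sets of the planar small ball inequality (Talagrand, 1994) are binary nets. The spaces $D_jL_2$ are those of Alpert (1993). Estimate (20) uses the Riesz product of Halász (1981), as Temlyakov (1995) did for entropy numbers. Lower bounds by counting sign vectors are standard (cf. Maiorov & Meir, 2000). The main new point is the use of integer flows to compress arbitrary sparse grid expansions, in Lemmas 2–4 and Theorem 1.

Second, networks that imitate sparse grids were built by Montanelli and Du (2019) and by Blanchard and Bennouna (2020). It is known that $N$ weights can store $N\log N$ bits (Maass, 1994), and that networks of growing depth can exceed classical rates by bit extraction (Yarotsky, 2018). Theorem 1 needs only one hidden layer. We know of no earlier result that improves on (1) with such networks.

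Third, the products (14) are the basis functions of multivariate adaptive regression splines (Friedman, 1991), and for $m=0$ they are indicators of boxes. The proofs give the same exact orders for $N$-term approximation by these functions. Moreover, every measurable sigmoid satisfies $\sigma(\beta u)-\sigma(-\beta u)\to\operatorname{sgn}u$ boundedly as $\beta\to\infty$. So (12) holds for every such sigmoid when $r<1$.

## 3. EXAMPLES

As a first example, we return to perfect performance on a training set. Let $X_L$ be the regular sparse grid formed by the corners of all dyadic rectangles of area $2^{-L}$ in the unit square. It has about $L2^L$ points. Let $f$ be integer data on $X_L$ that vanish on the two axes. Suppose that the mixed difference $\Delta_f(Q)$ over each of these rectangles has modulus at most an integer $b$.

The arrays $\Delta_f+b$ and $b$ are additive. By Lemma 1, there is a signed measure $\mu$ with at most $3b\,2^L$ atoms such that $f(\mathbf x)=\mu([0,x_1)\times[0,x_2))$ on $X_L$. With the step function $1(\cdot)$ and $u_k=x_k-t_k\ne0$, we have

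$$1(u_1)\,1(u_2)=\tfrac12\Big[1(u_1u_2)+1\big(u_1(x_2+1)\big)+1\big((x_1+1)u_2\big)-1\Big].$$

So $9b\,2^L+1$ hyperbolic units reproduce the data exactly. For fixed $b$, this is fewer units than training points by a factor of order $L$.

In particular, choose an XOR or an NXOR pattern of signs on the four quarters of every dyadic rectangle of area $2^{2-L}$, and put $w=0$ on the shapes $0$ and $L$. Every such array is additive, with $b=1$. Thus $O(2^L)$ units store $(L-1)2^{L-2}$ independent XOR/NXOR decisions without error.

As a second example, take Lenze's integrated hat function, $n=2$ and $r=2$. A scheme that sees only a full regular grid of $N$ points has a worst-case uniform error of order at least $N^{-1}$ on $H^2$. Sparse grids give $N^{-2}(\log N)^3$. Theorems 1 and 2 give

$$\mathcal E_N(H^2)_\infty\asymp N^{-2}\log N .$$

Finally, the sigmoid $\sigma(\xi)=\frac12\big(1+\xi/(1+|\xi|)\big)$ has breaks of all even orders $m\ge2$. For it, (12) is the exact order for every $r>0$. In the plane, Theorem 3 gives

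$$\mathcal E_N(W_p^r)_p=N^{-r}(\log N)^{o(1)},$$

which is almost the rate for functions of one variable.

## 4. CONCLUSIONS

We have determined the exact approximation order of hyperbolic sigma-pi networks on mixed Hölder classes, in every dimension for $q<\infty$ and in the plane for $q=\infty$. For a given accuracy, these networks need fewer terms than sparse grids by a logarithmic factor. The saving comes from the centres of the units, whose binary digits describe paths through the dyadic rectangles of one area. The additional weights of general sigma-pi units do not improve the order.

Three questions remain open. For the uniform norm with $n\ge3$, our bounds differ by the factor $(\log N)^{(n-1)/2}$. For Sobolev classes, we do not know whether the extra exponent $nr/(m-1)$ can be removed. For analytic sigmoids, we have proved only the upper bound, and only for $r<1$.
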